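# A SHORT PROOF OF THE ERROR ESTIMATES FOR THE VARIATIONAL APPROXIMATION OF THE EFFECTIVE HAMILTONIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error estimates of Gomes and Oberman for the piecewise linear minimax approximation of the effective Hamiltonian are derived from one elementary proposition about averages over balls. The Hamiltonian is smooth, convex, and periodic, the meshes are uniformly nondegenerate, and the cell problem is assumed to have a viscosity solution. The discrete value is an upper bound, with error $O(h)$ for a $C^2$ solution and $O(h^{1/2})$ for a Lipschitz solution. For a merely continuous solution the error tends to zero under a mild continuity condition on the Hamiltonian. The original statement omits such a condition, and an example shows that it is false without one.

**Key words.** effective Hamiltonian, viscosity solutions, minimax problems, error estimates

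**AMS subject classifications.** 35F21, 49L25, 65N15

## 1. Introduction.

Let $H(p,x)$ be a smooth function on $\mathbb R^n\times\mathbb R^n$, convex in $p$ and $\mathbb Z^n$-periodic in $x$. For $P\in\mathbb R^n$, the cell problem asks for a constant $\bar H(P)$, the *effective Hamiltonian*, and a continuous periodic viscosity solution of

$$H(P+Du,x)=\bar H(P). \tag{HB}$$

For strictly convex superlinear Hamiltonians the constant is given by the formula of [CIPP98],

$$\bar H(P)=\inf_{\psi\in C^1(\mathbb T^n)}\ \sup_x H(P+D\psi,x). \tag{1}$$

Gomes and Oberman [GO04] turned (1) into a numerical method by taking the infimum over piecewise linear functions on a mesh of size $h$. Call the resulting value $\bar H_h$. Their main result, [GO04, Theorem 2.7], concerns uniformly nondegenerate meshes and assumes that (HB) has a solution $u$. It states that $\bar H_h\ge\bar H$, and that the difference is $O(h)$, $O(h^{1/2})$, or $o(1)$ according as $u$ is $C^2$, Lipschitz, or continuous. Other approximation schemes are analyzed in [CCG08, CM26]. We know of no other proof of this theorem.

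In this note all four statements are read off from the estimate

$$\bar H\le\bar H_h\le\operatorname*{ess\,sup}_x H(P+Dv,x)+C\Big(r+\frac hr\,\omega_v(3r)\Big),\qquad r\ge h. \tag{2}$$

Here $v$ is any periodic Lipschitz function, $C$ depends on $v$ only through its Lipschitz constant, and $\omega_v(s)$ is the oscillation of $Dv$ at distance $s$.

The $o(1)$ statement needs a correction. Its original proof uses that the sup convolutions of $u$ are approximate subsolutions [GO04, Lemma 2.3]. For general smooth convex Hamiltonians both this property and the $o(1)$ statement fail (section 3.2). We identify the limit of $\bar H_h$ with no further hypothesis, which recovers the statement whenever that lemma holds. We also prove directly that the limit is $\bar H$ under a condition, (S) below, satisfied by every Hamiltonian computed in [GO04].

### 1.1. Relation to earlier work.

The proof in [GO04] first quotes the lemma on sup convolutions, uses it to extend (1), and proves a convergence result for the discrete problem. It then analyzes three test functions: the interpolants of $u$, of a mollification of $u$, and of a mollified sup convolution of $u$. The last two require Hessian bounds, and the third has two regularization parameters, both tied to $h$.

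Here there is one construction, in which the value at a node is the mean of $v$ over a ball. It is estimated by observing that two nearby balls almost coincide. We use neither (1), nor semiconvexity, nor second derivatives of a regularized function. The continuous case requires no further estimate on the mesh, only a choice of $v$ that is independent of $h$. Beyond calculus, the proof relies on Jensen's inequality and Rademacher's theorem.

The plan of averaging at scale $h^{1/2}$ and then interpolating is due to Gomes and Oberman. Averaging subsolutions by Jensen's inequality is classical [BJ90, CIPP98]; see [Nak14] for its use in minimax formulas without coercivity. The Lipschitz envelope (8) is also classical [McS34], and we transfer derivatives from it to $u$ as one does for sup convolutions [CIL92].

## 2. Approximation of the effective Hamiltonian.

### 2.1. Setting.

Replacing $H$ by $H(P+\cdot,\cdot)$, we take $P=0$ in this section. Functions on $\mathbb T^n$ are regarded as periodic functions on $\mathbb R^n$.

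Write $p\in D^+u(y)$ if $u(y+z)\le u(y)+p\cdot z+o(|z|)$ as $z\to0$, and define $D^-u(y)$ by the reverse inequality. A continuous periodic $u$ is a viscosity solution of (HB) if, for every $y$, we have $H(p,y)\le\bar H$ for $p\in D^+u(y)$ and $H(p,y)\ge\bar H$ for $p\in D^-u(y)$.

Let $T_h$ be a triangulation of $\mathbb T^n$ by simplices of diameter at most $h\le1$, and let $C(T_h)$ be the space of continuous periodic functions that are affine on each simplex. We make the same nondegeneracy assumption as [GO04, (8)]: each simplex has $n$ edges whose unit directions satisfy $|\det(\nu_1,\dots,\nu_n)|\ge\theta$, where $\theta>0$ is independent of $h$. By Cramer's rule the vectors of the dual basis have length at most $1/\theta$, so

$$|q|\le\frac n\theta\max_i|q\cdot\nu_i|\qquad\text{for all }q\in\mathbb R^n. \tag{3}$$

For a periodic Lipschitz function $v$, set

$$\mathcal H(v)=\operatorname*{ess\,sup}_xH(Dv(x),x),\qquad \omega_v(s)=\sup_{|y-z|\le s}|Dv(y)-Dv(z)|,$$

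where $y,z$ range over points of differentiability. The discrete value is

$$\bar H_h=\inf_{\phi\in C(T_h)}\mathcal H(\phi).$$

### 2.2. Averaging.

**PROPOSITION 2.1.** *Let $v$ be periodic and $L$-Lipschitz.*

(a) *If* (HB) *has a viscosity solution $u$, then $\bar H\le\mathcal H(v)$.*

(b) *There is a constant $C$, depending only on $H,L,n,\theta$, such that*

$$\bar H_h\le\mathcal H(v)+C\Big(r+\frac hr\,\omega_v(3r)\Big)\qquad\text{for all }r\ge h. \tag{4}$$

*Proof.* Let $K$ be a Lipschitz constant of $H$ on $\{|p|\le(1+2n^2/\theta)L\}\times\mathbb R^n$. For $r>0$, let $w(x)$ be the mean of $v$ over the ball $B=B(x,r)$. Differentiating under the integral shows that $Dw(x)$ is the mean of $Dv$ over $B$, which is continuous in $x$. Thus $w$ is periodic and $C^1$, with $|Dw|\le L$. By Jensen's inequality,

$$H(Dw(x),x)\le\frac1{|B|}\int_BH(Dv(y),x)\,dy\le\mathcal H(v)+Kr. \tag{5}$$

At a minimum point $x$ of $u-w$ we have $Dw(x)\in D^-u(x)$, so the left side of (5) is at least $\bar H$. Letting $r\to0$ proves (a).

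For (b), let $|x-x'|\le h\le r$ and $B'=B(x',r)$. In the difference of the means over $B$ and $B'$ the common part cancels, and the reflection $y\mapsto x+x'-y$ exchanges the two remaining parts. Since $B\cap B'$ contains $B(x,r-h)$, the set $B\setminus B'$ fills a fraction at most $1-(1-h/r)^n\le nh/r$ of $B$. Hence

$$|Dw(x)-Dw(x')|\le\frac1{|B|}\int_{B\setminus B'}|Dv(y)-Dv(x+x'-y)|\,dy\le\frac{nh}r\,\omega_v(3r). \tag{6}$$

Let $\phi\in C(T_h)$ agree with $w$ at the nodes, and let $x$ be interior to a simplex. By the mean value theorem, the edge with direction $\nu_i$ contains a point $x_i$ such that $D\phi(x)\cdot\nu_i=Dw(x_i)\cdot\nu_i$. Since $|x-x_i|\le h$, (3) and (6) give

$$|D\phi(x)-Dw(x)|\le\frac{n^2h}{\theta r}\,\omega_v(3r)\le\frac{2n^2L}\theta. \tag{7}$$

Both gradients therefore lie in the region where $K$ applies. Combining (5) and (7),

$$\bar H_h\le\mathcal H(\phi)\le\mathcal H(v)+Kr+\frac{Kn^2}{\theta}\,\frac hr\,\omega_v(3r).\qquad\square$$

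### 2.3. Error estimates.

The following condition is used only in the last assertion of the theorem.

**(S)** For each $\epsilon>0$ there is $\delta>0$ such that

$$H(p,y)\le\bar H\ \text{ and }\ (1+|p|)|x-y|\le\delta\quad\Longrightarrow\quad H(p,x)\le\bar H+\epsilon.$$

It is unaffected by a translation in $p$, and hence by the normalization $P=0$. We call $H$ *coercive* if $H(p,x)\to\infty$ as $|p|\to\infty$, uniformly in $x$. This holds when $H$ is strictly convex in the uniform sense $D^2_{pp}H\ge\gamma I$, $\gamma>0$.

**THEOREM 2.2.** *Let $H$ be smooth, convex in $p$, and periodic in $x$, and let the meshes be as in section* 2.1. *Suppose that* (HB) *has a viscosity solution $u$.*

(i) *For every $h$, $\bar H\le\bar H_h$.*

(ii) *If $u$ is $C^2$, then $\bar H_h=\bar H+O(h)$.*

(iii) *If $u$ is Lipschitz, as it is whenever $H$ is coercive, then $\bar H_h=\bar H+O(h^{1/2})$.*

(iv) *In all cases $\bar H_h$ converges, as $h\to0$, to*

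$$H_*=\inf\{\mathcal H(v): v\text{ periodic and Lipschitz}\}\ \ge\ \bar H.$$

*If* (S) *holds, then $H_*=\bar H$, that is, $\bar H_h=\bar H+o(1)$.*

*Proof.* The elements of $C(T_h)$ are Lipschitz, so Proposition 2.1(a) gives $\bar H\le H_*\le\bar H_h$. This proves (i).

If $u$ is Lipschitz, then $Du(x)\in D^+u(x)$ almost everywhere, so $\mathcal H(u)\le\bar H$. Apply (4) with $v=u$. The choice $r=h$ gives (ii), because $\omega_u(3h)=O(h)$ for $u\in C^2$. The choice $r=h^{1/2}$ gives the estimate in (iii), because $\omega_u$ is bounded. The same choice with an arbitrary fixed $v$ gives $\limsup_{h\to0}\bar H_h\le\mathcal H(v)$, and hence $\bar H_h\to H_*$.

The two remaining assertions do not involve the mesh. For $L\ge1$, consider the periodic $L$-Lipschitz function

$$v(x)=\max_{y\in\mathbb R^n}\,[\,u(y)-L|x-y|\,]. \tag{8}$$

If $H$ is coercive, choose $L$ so that $H(p,\cdot)>\bar H$ whenever $|p|=L$. A maximizer $y\ne x$ would give $L(y-x)/|y-x|\in D^+u(y)$, which is impossible. So $u=v$ is Lipschitz.

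Finally assume (S), and fix $\epsilon>0$. Suppose that $p=Dv(x)$ exists, and let $y$ be a maximizer in (8). Using $y+z$ as a competitor for $v(x+z)$, we obtain

$$u(y+z)-u(y)\le v(x+z)-v(x)=p\cdot z+o(|z|).$$

Thus $H(p,y)\le\bar H$. Moreover, $v(x)\ge u(x)$ gives $L|x-y|\le u(y)-u(x)$, and in particular $|x-y|\le2\|u\|_\infty/L$. If $m$ is the modulus of continuity of $u$, it follows that

$$(1+|p|)|x-y|\le2L|x-y|\le2\,m\big(2\|u\|_\infty/L\big).$$

For large $L$ the right side is below the $\delta$ of (S). Then $H_*\le\mathcal H(v)\le\bar H+\epsilon$, and $\epsilon$ was arbitrary. $\square$

The sup convolutions of $u$ are periodic and Lipschitz. So whenever they satisfy $H\le\bar H+o(1)$ almost everywhere, as the proof in [GO04] requires, the first half of (iv) already gives $\bar H_h\to\bar H$, whether or not (S) holds.

The function $v$ in (4) need not solve (HB). This allows us to combine (4) with two known results, neither of which was used above.

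**COROLLARY 2.3.** *In the setting of section* 2.1, *suppose also that $H$ is superlinear in $p$ and that $D^2_{pp}H$ is positive definite. Then $\bar H_h=\bar H+O(h)$.*

*Proof.* For a continuous, periodic, coercive Hamiltonian, (HB) has a Lipschitz viscosity solution [LPV88]. Under the present hypotheses, Bernard's theorem [Ber07, Theorem A] states that if $\mathcal H(v)\le c$ for some periodic Lipschitz $v$, then the same holds for some periodic $v\in C^{1,1}$. Take $c=\bar H$, and use this function in (4) with $r=h$. The lower bound is Theorem 2.2(i). $\square$

## 3. Examples.

### 3.1. Hamiltonians satisfying (S).

The following three classes contain all the Hamiltonians computed in [GO04].

*Example* 1 (coercive). The inequality $H(p,y)\le\bar H$ confines $p$ to a bounded set. There $H$ is uniformly Lipschitz in $x$, so (S) holds.

*Example* 2 (standard continuity condition). Suppose that

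$$|H(p,x)-H(p,y)|\le\rho\big((1+|p|)|x-y|\big)$$

for a modulus $\rho$, as is usual in comparison theorems [BCD97]. Then (S) is immediate. This covers every $H=H_0(p)+V(x)$, including the forced pendulum and the linear and quasiperiodic examples of [GO04].

*Example* 3 (vakonomic). Let $H=\frac12|A(x)p|^2+V(x)$, where $A$ is a smooth periodic matrix, possibly singular. If $H(p,y)\le\bar H$, then $|A(y)p|$ is bounded independently of $p$ and $y$. Since $|A(x)p-A(y)p|\le C|p||x-y|$, condition (S) follows.

### 3.2. Failure of convergence.

Smoothness, convexity, and solvability of (HB) do not by themselves imply $\bar H_h\to\bar H$. The obstruction resembles the Lavrentiev phenomenon: a solution with an infinite derivative can achieve a value that Lipschitz functions cannot approach.

*Example* 4 (vertical tangent). For $n=1$, let

$$H(p,x)=5-\int_0^p\big(e^{-s}+\sin^2\pi x\big)^{1/4}\,ds.$$

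This function is smooth and 1-periodic in $x$. Its derivative in $p$ is negative and strictly increasing, so $H$ is decreasing and convex in $p$. Also,

$$H(p,0)=1+4e^{-p/4}>1\qquad\text{for all }p. \tag{9}$$

We have $H(0,x)=5$, and $H(p,x)\le5-p\,|\sin\pi x|^{1/2}$ for $p\ge0$. For $x\notin\mathbb Z$, the function $H(\cdot,x)$ therefore has a unique zero $g(x)$, and

$$0<g(x)\le5\,|\sin\pi x|^{-1/2}.$$

Thus $g$ is periodic and locally integrable, and it is smooth off $\mathbb Z$ by the implicit function theorem. For each $R$, (9) shows that $H(R,x)>0$ for $x$ near $0$. Hence $g(x)\to+\infty$ as $x\to0$. Set

$$P=\int_0^1g(y)\,dy,\qquad u(x)=\int_0^x\big(g(y)-P\big)\,dy.$$

Then $u$ is continuous and periodic, and $H(P+u',x)=0$ holds classically off $\mathbb Z$. At an integer, the difference quotients of $u$ tend to $+\infty$ from both sides, so $D^+u$ and $D^-u$ are both empty. Therefore $u$ is a viscosity solution of (HB) with $\bar H(P)=0$.

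On the other hand, every $\phi\in C(T_h)$ has a constant slope $q$ on some interval $(0,a)$. By continuity and (9),

$$\operatorname*{ess\,sup}_xH(P+\phi',x)\ge H(P+q,0)>1.$$

Consequently $\bar H_h(P)\ge\bar H(P)+1$ on every mesh.

Here $H_{pp}>0$, so pointwise strict convexity cannot replace coercivity in Theorem 2.2(iii). For an example that is convex but not strictly convex, take $n=2$ with the Hamiltonian $H(p_1,x_1)$, the solution $u(x_1)$, and the vector $(P,0)$. The same argument applies, using any closed triangle that meets the line $x_1=0$.
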